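\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{A simple proof of the Bladt--S{\o}rensen theorem\\ on simulation of diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bladt and S{\o}rensen simulate an approximate diffusion bridge by joining a
diffusion to an independent time-reversed diffusion where the two first meet.
Their main theorem identifies the result as a bridge conditioned to be hit by
an independent auxiliary diffusion. The initial distribution originally stated
for the auxiliary diffusion is known to be wrong. We give a short proof of the
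correct statement, in which the auxiliary diffusion is stationary, under the
original hypotheses and for every pair of end-points. The proof moves a single
weight from one sample path to another and does not condition on an event of
probability zero. It also gives a formula for the acceptance probability and
extends to infinite speed measures. For the Ornstein--Uhlenbeck process, we
show that no other initial density makes the theorem true.
\end{abstract}

\section{Introduction}

In this paper, we give a simple proof of the theorem behind the bridge
simulation method of Bladt and S{\o}rensen \cite{BS}. The method runs one
diffusion forward from the point $a$ at time $0$ and an independent copy
backward from the point $b$ at time $\Delta$. If the paths meet, it follows the
first until the meeting and the second afterwards. If not, it starts again.
According to Theorem~2.1 of \cite{BS}, the output is a bridge from $a$ to $b$
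conditioned to be hit by an independent auxiliary diffusion.

Our proof rests on the following observation. Stop the clock at a time
$t<\Delta$. Up to that time, the backward path is a stationary diffusion
weighted by a function $h$ of its position at time $t$. Apart from a constant
factor, the bridge is the forward diffusion weighted by the \emph{same}
function $h$. Two diffusions that are coupled before time $t$ have the same
position at time $t$, so it does not matter which of them carries the weight.
Putting it on one gives the output of the algorithm, and putting it on the
other gives a bridge hit by a stationary diffusion.

The theorem cannot be proved exactly as printed in \cite{BS}, where the
auxiliary diffusion starts from the transition density $p_\Delta(b,\cdot)$.
Bladt, Mider and S{\o}rensen \cite{BMS} found that this initial distribution is
wrong and published a correction, for which we claim no credit. We prove the
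theorem with the invariant density in place of $p_\Delta(b,\cdot)$ and with
nothing else changed, and we show that this change is forced. The method has
been extended to several dimensions by Bladt, Finch and S{\o}rensen \cite{BFS}
and to jump processes by Baltazar-Larios and Esparza \cite{BE}, while Mider
\textit{et al}.\ \cite{MJPRS} combined it with exact simulation of diffusions.

The argument of \cite{BS}, whose pattern is followed in \cite{BFS,BE}, has
three parts. First, the backward path is identified with a stationary process
conditioned to end in $b$, by computing and comparing the time-inhomogeneous
transition densities and the initial distributions of the two. Next, the
forward path is coupled to the stationary process. Finally, the coupling is
conditioned on the null event that the end-point is $b$, and the conditioned
processes are identified. The error arose in this last part. Moreover, equality
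of two laws gives equality of their conditional laws only for almost all $b$,
so a prescribed end-point requires a further argument. Our comparison is with
this proof; of the corrigendum \cite{BMS} we have consulted only the abstract.

We keep the coupling, which is the classical one of Doeblin (see Lindvall
\cite{L}, and Karlin and McGregor \cite{KM} for the switching of paths at a
coincidence). The first part is reduced to one telescoping product, and the
third is no longer needed. Weighting by $h$ is Doob's transform, as used to
construct bridges by Fitzsimmons, Pitman and Yor \cite{FPY}. Our contribution
is to let one such weight represent both the backward path and the bridge. An
advantage is that $b$ stays fixed throughout, so neither disintegration nor
continuity in $b$ enters. Another is that the normalizing constant comes out of
the same calculation.

Section~\ref{sec2} contains the theorem, its proof and some immediate
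consequences. Section~\ref{sec3}, which the proof does not use, shows for the
Ornstein--Uhlenbeck process that the auxiliary diffusion has to be stationary.
Section~\ref{sec4} sums up.

\section{Diffusion bridge simulation}\label{sec2}

\subsection{The distribution of the approximate bridge}

The setting is that of \cite{BS}. Consider a regular diffusion with state space
$(\ell,r)$ given by
\begin{equation}\label{sde}
\dd X_t=\alpha(X_t)\,\dd t+\sigma(X_t)\,\dd W_t ,
\end{equation}
where the weak solution is assumed to be unique and strong Markov. Write
$p_t(x,y)$ for the transition density and
\[
m(x)=\frac{1}{\sigma^2(x)}
\exp\biggl(2\int_z^x\frac{\alpha(y)}{\sigma^2(y)}\,\dd y\biggr)
\]
for the density of the speed measure, with $z\in(\ell,r)$ fixed. When
\begin{equation}\label{finite}
M=\int_\ell^r m(x)\,\dd x<\infty ,
\end{equation}
the invariant density is $\nu=m/M$.

Let $C_\Delta$ be the space of continuous paths on $[0,\Delta]$. For
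$x,y\in C_\Delta$, define the meeting time and the joined path by
\[
T(x,y)=\inf\{t\in[0,\Delta]: x_t=y_t\},\qquad
(x*y)_t=\begin{cases}x_t&\text{if } t\le T(x,y),\\
y_t&\text{if } t>T(x,y),\end{cases}
\]
with $\inf\varnothing=\infty$. We say that $y$ hits $x$ if $T(x,y)\le\Delta$.

We use four independent processes. Three of them, $X^1$, $X^2$ and $Y$, solve
\eqref{sde} with $X^1_0=a$, $X^2_0=b$ and $Y_0\sim\nu$. The fourth, $B$, is a
$(0,a,\Delta,b)$-bridge, that is, a bridge of \eqref{sde} from $a$ at time $0$
to $b$ at time $\Delta$. With $\bar X_t=X^2_{\Delta-t}$, the algorithm computes
\[
\tau=T(X^1,\bar X),\qquad Z=X^1*\bar X,
\]
and accepts $Z$ if $\tau\le\Delta$.

\begin{theo}\label{main}
Assume \eqref{finite}. For all $a,b\in(\ell,r)$, all $\Delta>0$ and all Borel
sets $A\subseteq C_\Delta$,
\begin{equation}\label{identity}
P(Z\in A,\ \tau\le\Delta)
=\frac{p_\Delta(a,b)}{\nu(b)}\,P(B\in A,\ Y\text{ hits }B),
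\end{equation}
and both sides are positive for $A=C_\Delta$. Consequently, given
$\tau\le\Delta$, the process $Z$ is distributed as a $(0,a,\Delta,b)$-bridge
conditioned to be hit by an independent solution of \eqref{sde} with initial
density $\nu$.
\end{theo}

We first record the two standard facts that are used, here as in \cite{BS}. The
transition density of a regular one-dimensional diffusion with respect to its
speed measure is strictly positive and symmetric (It\^o and McKean \cite{IM},
Section~4.11), so
\begin{equation}\label{balance}
\nu(x)p_t(x,y)=\nu(y)p_t(y,x)>0 .
\end{equation}
The other fact is the definition of the bridge (see \cite{FPY},
Proposition~1). It is the continuous process with $B_\Delta=b$ such that
\begin{equation}\label{bridge}
p_\Delta(a,b)\,\Exp[F(B)]=\Exp\bigl[F(X^1)\,p_{\Delta-t}(X^1_t,b)\bigr]
\end{equation}
for every $t<\Delta$ and every measurable function $F\ge0$ of the path on
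$[0,t]$.

We also need Doeblin's coupling. In \cite{BS} it is invoked by a reference to
the strong Markov property. We write out the reason because the meeting time
has to be included.

\begin{lem}\label{coupling}
Let $\rho=T(X^1,Y)$. Then $(X^1*Y,\rho)$ and $(X^1,\rho)$ have the same
distribution.
\end{lem}

\begin{proof}
The two pairs are equal when $\rho=\infty$. Let $G\ge0$ be a measurable
function of $(\rho,X^1_{\cdot\wedge\rho})$ that vanishes when $\rho=\infty$.
Let $H\ge0$ be a measurable function of a path, and let $\varphi(u)$ be its
mean for the diffusion started at $u$. If either of the independent paths $X^1$
and $Y$ is held fixed, then $\rho$ is a stopping time for the other. The strong
Markov property, applied first to $Y$ and then to $X^1$, gives
\[
\Exp[G\,H(Y_{\rho+\cdot})]=\Exp[G\,\varphi(Y_\rho)]
=\Exp[G\,\varphi(X^1_\rho)]=\Exp[G\,H(X^1_{\rho+\cdot})].
\]
Thus the two continuations have the same joint distribution with
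$(\rho,X^1_{\cdot\wedge\rho})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $t\in(0,\Delta)$ and put $h(y)=p_{\Delta-t}(y,b)/\nu(b)$. For
$0=t_0<\dots<t_n=t$, the density of $(\bar X_{t_0},\dots,\bar X_{t_n})$ is
\[
p_{\Delta-t}(b,y_n)\prod_{i=1}^n p_{t_i-t_{i-1}}(y_i,y_{i-1})
=h(y_n)\,\nu(y_0)\prod_{i=1}^n p_{t_i-t_{i-1}}(y_{i-1},y_i)
\]
by \eqref{balance}. So on $[0,t]$ the law of $\bar X$ is that of $Y$ weighted
by $h(Y_t)$. Hence, for every measurable function $F\ge0$ of the path on
$[0,t]$,
\begin{equation}\label{chain}
\begin{aligned}
\Exp[F(Z);\ \tau\le t]
&=\Exp[F(X^1*Y)\,h(Y_t);\ \rho\le t]\\
&=\Exp[F(X^1)\,h(X^1_t);\ \rho\le t]\\
&=\frac{p_\Delta(a,b)}{\nu(b)}\,\Exp[F(B);\ T(B,Y)\le t].
\end{aligned}
\end{equation}
All the integrands depend only on the paths up to time $t$. The first equality
is the weighting just found, with $X^1$ held fixed. The second is
Lemma~\ref{coupling}, because $Y_t=(X^1*Y)_t$ when $\rho\le t$. The third is
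\eqref{bridge}, with $Y$ held fixed.

Now keep $F$ fixed and let $t\uparrow\Delta$ in the two outer terms of
\eqref{chain}. A meeting at time $\Delta$ requires $X^1_\Delta=b$ on the left
and $Y_\Delta=b$ on the right, and so has probability zero. This proves
\eqref{identity} for every set $A$ determined by the path up to some time
before $\Delta$. These sets form an algebra that generates the Borel sets of
$C_\Delta$, so \eqref{identity} holds for all $A$. Finally,
$P(Y\text{ hits }B)\ge P(Y_0<a,\,Y_\Delta>b)>0$, and the last assertion follows
on dividing \eqref{identity} by its value for $A=C_\Delta$.
\end{proof}

\begin{remark}
The proof in \cite{BS} ends by noting that the stationary diffusion, once
conditioned to end in $b$, has initial density $p_\Delta(b,\cdot)$. That is
true, but this conditioned process is not the auxiliary diffusion of the
theorem. It is pinned at time $\Delta$, and it coincides with the joined path
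after the meeting. In \eqref{chain} the weight has left $Y$ by the time the
bridge appears, which is why $Y$ is then stationary.
\end{remark}

\subsection{The density and the acceptance probability}

Let $\pi_\Delta(x)=P(Y\text{ hits }x)$ for $x\in C_\Delta$, and let
$\pi_\Delta=P(Y\text{ hits }B)$. Since $B$ and $Y$ are independent,
\eqref{identity} says that
\begin{equation}\label{density}
P(Z\in\dd x\mid\tau\le\Delta)=\frac{\pi_\Delta(x)}{\pi_\Delta}\,P(B\in\dd x),
\qquad
P(\tau\le\Delta)=\frac{p_\Delta(a,b)}{\nu(b)}\,\pi_\Delta .
\end{equation}
The first formula is the corrected form of equation (2.8) in \cite{BS}, on
which the exact Metropolis--Hastings algorithm of that paper is based. The
second gives the exact ratio between the acceptance probability and
$\pi_\Delta$, two quantities that are studied separately in \cite{BS}.

\begin{remark}
Condition \eqref{finite} serves only to make the law of $Y$ a probability
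measure. Suppose that $M=\infty$ and that the diffusion does not explode.
Replace $\nu$ by $m$, and read an expectation involving $Y$ as an integral over
its starting point against $m(y)\,\dd y$. Lemma~\ref{coupling} holds for each
starting point, and all integrands are non-negative, so \eqref{chain} is
unchanged. Taking $F=1$ and $t\uparrow\Delta$ shows that the right-hand side of
\eqref{identity} is a finite measure, and the proof ends as before. Thus
\eqref{density} remains valid with $m(b)$ in place of $\nu(b)$,
\[
\pi_\Delta(x)=\int_\ell^r P(Y\text{ hits }x\mid Y_0=y)\,m(y)\,\dd y
\quad\text{and}\quad \pi_\Delta=\Exp[\pi_\Delta(B)].
\]
This covers Brownian motion, for instance.
\end{remark}

\section{The Ornstein--Uhlenbeck bridge}\label{sec3}

In this section, we show that the invariant density in Theorem~\ref{main}
cannot in general be replaced by any other density. We use the first example of
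\cite{BS},
\[
\dd X_t=-\theta X_t\,\dd t+\sigma\,\dd W_t,\qquad \theta,\sigma>0 .
\]
Here $\nu$ has variance $\sigma^2/(2\theta)$, whereas $p_\Delta(b,\cdot)$ has
variance $(1-\mathrm{e}^{-2\theta\Delta})\sigma^2/(2\theta)$. By the next
theorem, the statement printed in \cite{BS} therefore fails for this process
for all $a$, $b$ and $\Delta$.

\begin{theo}\label{unique}
Consider the Ornstein--Uhlenbeck process, and fix $a$, $b$ and $\Delta$.
Suppose that, given $\tau\le\Delta$, the process $Z$ is distributed as a
$(0,a,\Delta,b)$-bridge conditioned to be hit by an independent solution with
initial density $\mu$. Then $\mu=\nu$ almost everywhere.
\end{theo}

\begin{proof}
Let $C^{a,b}$ be the set of continuous paths from $a$ to $b$, with the uniform
distance. By Gaussian regression, $B$ has the law of
\[
X^1_t+(b-X^1_\Delta)\frac{\sinh\theta t}{\sinh\theta\Delta},
\qquad 0\le t\le\Delta .
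\]
This is the image of the driving Wiener process under a continuous map onto
$C^{a,b}$. Wiener measure charges every non-empty open set of paths starting at
$0$, so the law of $B$ charges every non-empty open subset of $C^{a,b}$.

Let $\pi^\mu_\Delta(x)$ be the probability that the solution with initial
density $\mu$ hits $x$. By the hypothesis and \eqref{density}, there is a
constant $\kappa$ such that
\begin{equation}\label{proportional}
\pi^\mu_\Delta(x)=\kappa\,\pi_\Delta(x)
\end{equation}
for almost all $x$ under the law of $B$, and hence for a dense set of $x$ in
$C^{a,b}$. Fix $u<a$. For large $n$, choose $x^n$ in this set within distance
$1/n$ of the polygonal path through
\[
(0,a),\quad(1/n,u),\quad(2/n,n),\quad(\Delta-1/n,n),\quad(\Delta,b).
\]
Let $y$ be a fixed continuous path. For large $n$, it lies below $x^n$ at time
$\Delta/2$. If $y_0>u$ or $y_\Delta>b$, then for large $n$ it lies above $x^n$
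at time $1/n$ or at time $\Delta$, and so it hits $x^n$. If $y_0<u$ and
$y_\Delta<b$, then for large $n$ it lies below $x^n$ throughout. The remaining
cases have probability zero under both initial densities. Bounded convergence
in \eqref{proportional} now gives
\[
1-\int_{-\infty}^u w(v)\mu(v)\,\dd v
=\kappa\biggl(1-\int_{-\infty}^u w(v)\nu(v)\,\dd v\biggr),\qquad u<a,
\]
where $w(v)=P(X_\Delta<b\mid X_0=v)>0$. Letting $u\to-\infty$ shows that
$\kappa=1$, and hence $\mu=\nu$ almost everywhere on $(-\infty,a)$. The same
argument with $u>a$ and with the height $-n$ in place of $n$ gives $\mu=\nu$
almost everywhere on $(a,\infty)$.
\end{proof}

\section{Conclusion}\label{sec4}

We have reduced the corrected theorem of Bladt and S{\o}rensen to the three
equalities in \eqref{chain}. They use, in turn, the symmetry of the transition
density, the strong Markov property and the definition of a bridge. The
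argument holds for every pair of end-points and yields the acceptance
probability together with the distribution of the accepted path. It also shows
why the auxiliary diffusion is stationary, and the Ornstein--Uhlenbeck example
confirms that there is no other choice of initial density.

\end{document}
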